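# A short proof of the Loubes–Ludeña oracle inequality for linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Loubes and Ludeña select a regularization operator by minimizing a penalized residual, and derive an oracle inequality from a concentration theorem for empirical processes. We show that the triangle inequality and one variance computation suffice. The resulting bound is stronger: it has no remainder term and needs only two moments of the noise. Like the original proof, ours uses a two-sided bound on the regularized operators that the original statement omits. We show that the statement is false without this bound. For Tikhonov and projection families, where the bound degenerates, we recover the intended inequality with a modified selection rule.

**Introduction**

Consider the estimation of an element $x_0$ of a Hilbert space $X$ from the data

$$y(t_i)=Tx_0(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

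Here $T$ is a known compact operator from $X$ to a Hilbert space of functions $Y$, the design is fixed, and the errors are i.i.d. Since inverting $T$ is unstable, one applies a regularization operator $R_k$ to the data. The index $k$ has to be chosen without knowing the smoothness of $x_0$.

Oracle inequalities for this choice are available for unbiased risk estimation [5] and for rules of Lepski type [7, 8]. Loubes and Ludeña [9] instead minimize the squared norm of a regularized residual plus a penalty. Their main result, Theorem 2.1 of [9], bounds the risk of the selected estimator by the best sum of squared bias and penalty, plus a remainder summed over the whole family. Its proof controls a supremum over $k$ by a deviation inequality, obtained from Bousquet's concentration theorem [3] and moment bounds of Baraud [1]. The same route is taken in [6, 10], and we know of no other proof.

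Our purpose is to prove this theorem with no deviation inequality. The idea is that all the regularized residuals measure distance to one point, the unregularized solution. The noise term at the selected index can therefore be replaced by the noise term at any fixed index.

One point about the statement must be made first. The proof in [9] contains the step "using that $1\le R_kT\le C$", but this condition is not listed among the hypotheses. Without it the theorem is false. We therefore prove the theorem with that condition made explicit, in a slightly weaker form.

The paper has four parts. Section 1 fixes the framework. Section 2 contains the theorem and its complete proof, and uses nothing that comes later. Section 3 treats Tikhonov and projection operators, shows that the condition cannot be dropped, and gives a rule that does without it. Section 4 proves a lemma needed only in Section 3.3.

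## 1. Model and assumptions

We identify a function with its vector of values on the design, so that (1) reads $y=Tx_0+\varepsilon$ in $\mathbb R^n$. The empirical scalar product is $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$.

The discretization is that of [9]. Fix a subspace $Y_{m_0}$ of dimension $D=d_{m_0}$, and let $\Pi^n$ be the empirical orthogonal projection onto it. Put $T_{m_0}=\Pi^nT$ and $X_{m_0}=\operatorname{Range}(T_{m_0}^*)$. As in [9], $X_{m_0}$ has dimension $D$, so $T_{m_0}$ maps it bijectively onto $Y_{m_0}$. We write $P=\Pi_{X_{m_0}}$ for the orthogonal projection onto $X_{m_0}$. Thus $T_{m_0}=T_{m_0}P$.

The regularization operators are $R_k=\tilde R_k\Pi^n$, where the $\tilde R_k:Y_{m_0}\to X_{m_0}$ are nonzero linear maps indexed by a countable set $\mathcal K_n$. We view $R_k$ as a matrix acting on Euclidean $\mathbb R^n$, and set

$$\hat x_k=R_ky,\qquad x_k=R_kTx_0,\qquad \rho_k=\|R_k\|,\qquad \tau_k=\operatorname{Tr}(R_k^tR_k)/\rho_k^2 .$$

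Throughout, the $\varepsilon_i$ are centered with variance $\sigma^2$. The following assumption of [9] will be needed only in Sections 3.3 and 4.

**AN Bernstein condition on the noise**

$\mathbb E|\varepsilon_1|^q\le \sigma^q q!/2$ for all integers $q\ge2$.

We make no use of the bounds **SF** that [9] imposes on the Gram matrix of the design. The condition invoked in the proof of [9] takes the following form.

**ST stability of the regularized operators**

There are constants $0<a\le b$ such that

$$a\|x\|\le\|R_kTx\|\le b\|x\|\qquad\text{for all }k\in\mathcal K_n,\ x\in X_{m_0}.$$

Since $R_kT=R_kTP$, the upper bound extends to all $x\in X$.

**Remark 1.1.** In [9], the condition $1\le R_kT\le C$ serves to replace $\|R_kTx\|$ by $\|x\|$ on both sides of an inequality. It can hold only on $X_{m_0}$, because $R_kT$ vanishes on the orthogonal complement. It thus gives **ST** with $a=1$ and $b=C$. Reading it as a bound on the operator norm $\|R_kT\|$, as it is written in [6], is not enough: see Proposition 3.2.

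## 2. Adaptive choice of the regularization operator

Given $r>2$ and weights $L_k\ge0$, the penalty and the selected index of [9] are

$$\operatorname{pen}(k)=r\sigma^2(1+L_k)\big[\operatorname{Tr}(R_k^tR_k)+\rho_k^2\big],$$

$$\hat k\in\arg\min_{k\in\mathcal K_n}\big\{\|R_k(y-T\hat x_k)\|^2+\operatorname{pen}(k)\big\}. \tag{2}$$

As there, the minimum is taken to be attained. Theorem 2.1 of [9] asserts that

$$\mathbb E\|\hat x_{\hat k}-x_0\|^2\le 2\|(I-P)x_0\|^2+C\inf_{k\in\mathcal K_n}\big[\|x_k-x_0\|^2+2\operatorname{pen}(k)\big]+\frac{\Sigma(d)}n, \tag{3}$$

where $d>0$ is a constant and

$$\Sigma(d)=\sum_{k\in\mathcal K_n}2\big(\sqrt{d\tau_k}+1\big)\,\frac{n\rho_k^2}{d}\,e^{-\sqrt{dL_k(\tau_k+1)}}.$$

The factor $n\rho_k^2$ is printed as $\rho^2(nR_k)$ in [9]. Taken literally, that only makes the remainder larger.

**Theorem 2.1.** *Under* **ST**, *for every $x_0\in X$,*

$$\mathbb E\|\hat x_{\hat k}-x_0\|^2\le \|(I-P)x_0\|^2+\frac{2(1+b)^2}{a^2}\inf_{k\in\mathcal K_n}\big[\|x_k-x_0\|^2+2\operatorname{pen}(k)\big]. \tag{4}$$

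*In particular, in the case $a=1$ of [9], inequality (3) holds with $C=2(1+b)^2$ and every $d>0$.*

The estimator and the penalty are exactly those of [9]. The remainder has disappeared, so the weights need satisfy no summability condition and may all be zero.

*Proof.* Let $z\in X_{m_0}$ solve $T_{m_0}z=\Pi^ny$. Since $R_k=\tilde R_k\Pi^n$ and $T_{m_0}=T_{m_0}P$,

$$R_k(y-Tx)=R_kT(z-Px)\qquad\text{for all }k\in\mathcal K_n,\ x\in X. \tag{5}$$

By **ST**, it follows that $a\|z-Px\|\le\|R_k(y-Tx)\|$ for every pair $(k,x)$. Fix $k$, and apply this to the pairs $(\hat k,\hat x_{\hat k})$ and $(k,x_0)$. The triangle inequality through $z$ gives

$$a\|\hat x_{\hat k}-Px_0\|\le\|R_{\hat k}(y-T\hat x_{\hat k})\|+\|R_k\varepsilon\| .$$

Squaring, and using (2) together with $\operatorname{pen}(\hat k)\ge0$, we get

$$a^2\|\hat x_{\hat k}-Px_0\|^2\le 2\|R_k(y-T\hat x_k)\|^2+2\operatorname{pen}(k)+2\|R_k\varepsilon\|^2. \tag{6}$$

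The right side no longer involves $\hat k$. We have $\mathbb E\|R_k\varepsilon\|^2=\sigma^2\operatorname{Tr}(R_k^tR_k)\le\operatorname{pen}(k)/2$. Moreover,

$$R_k(y-T\hat x_k)=R_kT(x_0-x_k)+(I-R_kT)R_k\varepsilon$$

is the sum of a deterministic term and a centered one, so

$$\mathbb E\|R_k(y-T\hat x_k)\|^2\le b^2\|x_k-x_0\|^2+\tfrac12(1+b)^2\operatorname{pen}(k). \tag{7}$$

Taking expectations in (6) yields

$$\begin{aligned}a^2\,\mathbb E\|\hat x_{\hat k}-Px_0\|^2&\le 2b^2\|x_k-x_0\|^2+\big[(1+b)^2+3\big]\operatorname{pen}(k)\\&\le2(1+b)^2\big[\|x_k-x_0\|^2+2\operatorname{pen}(k)\big].\end{aligned}$$

Since $k$ is arbitrary and $\|\hat x_{\hat k}-x_0\|^2=\|(I-P)x_0\|^2+\|\hat x_{\hat k}-Px_0\|^2$, this proves (4). □

**Remark 2.1.** By (5) and **ST**, every $\|R_k\varepsilon\|$ lies between $a$ and $b$ times the single random variable $\|z-Px_0\|$. This is why no union bound is needed. It also shows how strong the condition used in [9] is: under it, no member of the family has variance smaller than $a^2$ times that of the unregularized solution $z$.

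## 3. Applications to Tikhonov and projection operators

Let $(\lambda_j,\phi_j,\varphi_j)_{j\le D}$ be the singular system of $T_{m_0}$, with $T_{m_0}\phi_j=\lambda_j\varphi_j$ and $\lambda_1\ge\dots\ge\lambda_D>0$. In this section $\mathcal K_n$ is finite. Propositions 3.1 and 3.2 hold for every operator, design and noise as in Section 1, and in particular under **AN** and **SF**.

### 3.1. Tikhonov operators

Take $\tilde R_k=(T_{m_0}^*T_{m_0}+\alpha_kI)^{-1}T_{m_0}^*$ with $\alpha_k>0$. Then $R_kT\phi_j=\lambda_j^2(\lambda_j^2+\alpha_k)^{-1}\phi_j$. Hence **ST** holds with

$$b=1,\qquad a=\frac{\lambda_D^2}{\lambda_D^2+\max_k\alpha_k},$$

and Theorem 2.1 gives (3) with $C=8/a^2$. This order in $a$ cannot be improved.

**Proposition 3.1.** *For each $0<a<1/3$ there is a family of two Tikhonov operators, satisfying* **ST** *with constants $a$ and $1$, for which (3) can hold for all $x_0$ only if $C\ge1/(9a^2)$.*

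So no constant depending on $r$ and $T$ alone covers all families. For these operators the residual in (2) is the quasi-optimality functional, whose poor worst-case behavior is well known (see [2]).

*Proof.* Put $\beta_k=\lambda_D^2/(\lambda_D^2+\alpha_k)$, and choose $\alpha_1,\alpha_2$ so that $\beta_1=a$ and $\beta_2=1-2a$. Take $x_0=M\phi_D$ and let $M\to\infty$ with $\varepsilon$ fixed. The criterion in (2), divided by $M^2$, tends to $\beta_k^2(1-\beta_k)^2$. Since $a(1-a)<2a(1-2a)$, we have $\hat k=1$ for large $M$. By Fatou's lemma,

$$\liminf_{M\to\infty}M^{-2}\,\mathbb E\|\hat x_{\hat k}-x_0\|^2\ge(1-a)^2\ge 4/9 .$$

Taking $k=2$ shows that the right side of (3) is at most $4Ca^2M^2+O(1)$. □

### 3.2. Projection operators

Now take the spectral cut-off operators

$$R_ky=\sum_{j\le k}\lambda_j^{-1}\langle y,\varphi_j\rangle_n\,\phi_j,\qquad k=1,\dots,D.$$

Then $R_kT$ is the orthogonal projection onto the span of $\phi_1,\dots,\phi_k$. It has norm $1$, but the lower bound in **ST** fails for $k<D$.

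**Proposition 3.2.** *Let $D\ge2$ and let the weights be equal. For this family, there are no constants $C,d$ such that (3) holds for all $x_0$.*

*Proof.* Since $R_kTR_k=R_k$, every residual $R_k(y-T\hat x_k)$ vanishes. The penalty is strictly increasing in $k$, so $\hat k=1$. For $x_0=M\phi_2$ the left side of (3) is therefore at least $M^2$. The right side is at most $2C\operatorname{pen}(2)+\Sigma(d)/n$, which does not depend on $M$. □

This concerns the rule (2). It says nothing about the thresholding estimator in Section 3.2 of [9], which uses a different contrast.

### 3.3. A rule for both families

The rule (2) tests the residual of $\hat x_k$ against $R_k$ only, and so misses what $R_k$ discards. Testing it against every $R_l$ gives an instance of the rule of Goldenshluger and Lepski [7]. With $p_k=\sqrt{\operatorname{pen}(k)}$, define

$$\Delta(k)=\max_{l\in\mathcal K_n}\big(\|R_l(y-T\hat x_k)\|-p_l\big)_+,\qquad \tilde k\in\arg\min_{k\in\mathcal K_n}\{\Delta(k)+p_k\}.$$

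The noise terms are no longer comparable, so we need to control $Z=\max_l(\|R_l\varepsilon\|-p_l)_+$. Under **AN**, Lemma 4.1 gives, for $0<d\le10^{-6}$,

$$\mathbb EZ^2\le10^4\sigma^2\sum_{l}\rho_l^2\,e^{-\sqrt{L_l(\tau_l+1)}/500}\le\frac{\sigma^2\Sigma(d)}{200\,n}. \tag{8}$$

**Proposition 3.3.** *Assume* **AN**. *Suppose that the operators $B_k=R_kT$ are self-adjoint, commute, and satisfy $0\le B_k\le I$, as in Sections 3.1 and 3.2. Then, for $0<d\le10^{-6}$,*

$$\mathbb E\|\hat x_{\tilde k}-x_0\|^2\le27\min_{k\in\mathcal K_n}\big[\|x_k-x_0\|^2+\operatorname{pen}(k)\big]+\frac{\sigma^2\Sigma(d)}n .$$

*Proof.* We follow the argument of [7]. By (5), $\hat x_k=B_kz$ and $R_k\varepsilon=B_k(z-Px_0)$. Commutation then gives

$$\hat x_{\tilde k}-\hat x_k=R_{\tilde k}(y-T\hat x_k)-R_k(y-T\hat x_{\tilde k}),$$

$$R_l(y-T\hat x_k)=B_l(x_0-x_k)+(I-B_k)R_l\varepsilon .$$

The first identity implies

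$$\|\hat x_{\tilde k}-\hat x_k\|\le\Delta(k)+p_{\tilde k}+\Delta(\tilde k)+p_k\le2\Delta(k)+2p_k.$$

The second implies $\Delta(k)\le\|x_k-x_0\|+Z$. Also $\|\hat x_k-x_0\|\le\|x_k-x_0\|+p_k+Z$. Altogether,

$$\|\hat x_{\tilde k}-x_0\|\le3\big(\|x_k-x_0\|+p_k+Z\big).$$

Square, take expectations and apply (8). □

**Remark 3.1.** For the original rule (2), the upper bound $\|R_kT\|\le b$ alone still controls the weaker loss that appears in the proof of [9] before the lower bound is used. Indeed,

$$\|R_{\hat k}T(\hat x_{\hat k}-x_0)\|\le\|R_{\hat k}(y-T\hat x_{\hat k})\|+p_{\hat k}+Z.$$

Under **AN**, squaring and applying (2), (7) and (8) gives

$$\mathbb E\|R_{\hat k}T(\hat x_{\hat k}-x_0)\|^2\le3(1+b)^2\min_k\big[\|x_k-x_0\|^2+2\operatorname{pen}(k)\big]+\frac{\sigma^2\Sigma(d)}n .$$

## 4. Appendix

The next lemma is used only for (8), and plays no part in Theorem 2.1. It is a variant of Lemma 4.3 of [9]. We prove it directly by averaging exponential moments against a truncated Gaussian measure. This technique comes from Spokoiny [11] and from the PAC-Bayesian arguments of Catoni and Giulini [4] and Zhivotovskiy [12].

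**Lemma 4.1.** *Assume* **AN**. *Let $A$ be a nonzero $D\times n$ matrix, and put $\rho=\|A\|$ and $\tau=\operatorname{Tr}(A^tA)/\rho^2$. For every $L\ge0$,*

$$\mathbb E\Big(\|A\varepsilon\|-\sigma\rho\sqrt{2(1+L)(\tau+1)}\Big)_+^2\le10^4\,\sigma^2\rho^2\,e^{-\sqrt{L(\tau+1)}/500}.$$

*Proof.* By scaling, take $\sigma=\rho=1$, and note that $\tau\ge1$. For $|t|\le1/3$, **AN** gives

$$\mathbb Ee^{t\varepsilon_1}\le1+\frac{t^2}{2(1-|t|)}\le e^{3t^2/4}.$$

Hence, for each $u\in\mathbb R^D$, the random variable

$$F(u)=\mathbf 1\{\|A^tu\|_\infty\le1/3\}\,\exp\big(\langle u,A\varepsilon\rangle-\tfrac34\|A^tu\|^2\big)$$

has expectation at most $1$.

Put $\theta=1/100$ and $s=\theta/\sqrt\tau$. Let $U\sim N(0,sI_D)$ be independent of $\varepsilon$. The squared norms of the columns of $A$ are at most $1$ and sum to $\tau$, so

$$\mathbb E\|A^tU\|^2=\theta\sqrt\tau,\qquad \mathbb E\sum_i(A^tU)_i^4\le3s^2\tau=3\theta^2 .$$

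By Markov's inequality, the event $G=\{\|A^tU\|_\infty\le1/4\}$ has probability at least $1-768\theta^2\ge9/10$.

Fix $\varepsilon$, and choose $h$ with $\|h\|=\theta$ and $\langle h,A\varepsilon\rangle=\theta\|A\varepsilon\|$. On $G$ we have $\|A^t(U+h)\|_\infty\le1/3$. Translate the Gaussian measure by $h$, restrict to $G$, and apply Jensen's inequality conditionally on $G$. The terms linear in $U$ have conditional mean zero, because $G$ is invariant under $U\mapsto-U$. Therefore

$$\begin{aligned}\mathbb E_UF(U)&=\mathbb E_U\Big[F(U+h)\,e^{-\langle U,h\rangle/s-\theta^2/(2s)}\Big]\\&\ge\tfrac9{10}\exp\Big(\theta\|A\varepsilon\|-\tfrac34\big(\theta^2+\tfrac{10}9\theta\sqrt\tau\big)-\tfrac12\theta\sqrt\tau\Big)\\&\ge\tfrac9{10}\exp\Big(\theta\big(\|A\varepsilon\|-\tfrac75\sqrt\tau\big)\Big).\end{aligned}$$

By Fubini's theorem, the last expression has expectation at most $1$.

Finally, let $W=\|A\varepsilon\|-\sqrt{2(1+L)(\tau+1)}$. The Cauchy–Schwarz inequality gives $\sqrt{2(1+L)}\ge\frac75+\frac15\sqrt L$. Since $w_+^2\le\frac9{10}e^w$ for all real $w$,

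$$\theta^2\,\mathbb EW_+^2\le\tfrac9{10}\,\mathbb Ee^{\theta W}\le e^{-\theta\sqrt{L(\tau+1)}/5},$$

which is the claim. □
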